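# A Square-Root Law for Packet Reordering in Delayed Networked Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we study how the order of packet arrivals affects a feedback loop whose delays and transmission intervals are bounded but arbitrarily large. The loop consists of an exponentially stable, strictly proper linear system, zero-order holds and, possibly, Lipschitz distortions. A link has reordering depth at most $b$ if no packet is overtaken by more than $b$ newer ones. For linear single-link loops of order at most $n$ and $\mathcal H_\infty$-norm at most one, we show that the worst-case gain margin over such links equals $1/\sqrt{n\min\{b+1,n\}}$ up to absolute constants. In particular, ordered delivery yields $1/\sqrt n$, the geometric mean of the margins for constant delays and for unrestricted reordering. Stability follows from a test on the radius and the length of the Nyquist curve. This test also covers several links and delayed dynamics whose Nyquist curves have finite length. It rests on a convolution inequality for the rainflow norm, whose absolute constant we do not evaluate. An explicit family of plants shows that the law is sharp for all $n$ and $b$.

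## 1 Introduction

In Networked Control Systems (NCSs), measurements and commands travel in packets over a shared medium. The receiver therefore works with data that are sampled, delayed and sometimes lost. When delays exceed transmission intervals, a further imperfection appears: packets can overtake each other. Sequence numbers remove this imperfection at some implementation cost, so it is of interest to know how much robustness they buy.

In this article, we take up the link model of Tolić and Hirche [1]. They extend the emulation approach of [2], [3] to time-varying delays that may be larger than the Maximally Allowable Transmission Interval (MATI), and they note that their model admits out-of-order arrivals. We ask what this freedom costs. To isolate its effect, we consider stable loops and require stability for all bounded delays and transmission intervals, restricting only the order of arrivals.

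The conditions in [1], as well as those in [4]–[7], limit the size of the delays or transmission intervals. Rejection of outdated packets is modeled in [8]. The work closest to our question is that of Steinberger and Horn [9], who derive separate $\ell_2$ small-gain tests for numbered and unnumbered packets. Both of their network gains grow with the range of the delays.

Two classical tests do not involve the size of the delays. Let $G$ be the loop transfer function and $g$ its impulse response. The condition $\|G\|_\infty<1$ handles constant delays. It becomes $\|G\|_\infty<\sqrt{1-\mu}$ for delays with $|\dot d|\le\mu<1$ [10], and is thus void for a hold, whose content ages at rate one. The condition $\|g\|_1<1$ handles all delays, but makes no use of order. The norms $\|G\|_\infty$ and $\|g\|_1$ coincide for positive systems (see [11]). For systems of order $n$, they can differ by a factor proportional to $n$ [12], [13]. To our knowledge, the place of ordered links within this gap has not been determined, nor has the effect of a limited amount of reordering.

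Our methodology is a small-gain argument in a norm that records the sizes of the swings of a signal and ignores their durations. An ordered link does not increase this norm, however long it holds or delays the data. The difficulty lies in bounding the gain of the plant. The norm itself is not new. It corresponds to quadratic rainflow damage in fatigue analysis [14], we express it through the truncated variation [15], and it belongs to the scale between bounded functions and functions of bounded variation (compare [16]).

The main contributions of this article are threefold: a) a bound on the rainflow gain of a stable linear system by an absolute constant times the geometric mean of the radius and the length of its Nyquist curve; b) a resulting condition for $\mathcal L_2$-stability with bias that depends on the links only through their reordering depths; and c) the worst-case gain margin of linear single-link loops for every order and depth, up to absolute constants. For ordered links, the guaranteed margin improves from order $1/n$ to order $1/\sqrt n$, which is best possible.

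Section 2 introduces the notation and the rainflow norm. Section 3 states the problem, and Section 4 presents the results. Examples are given in Section 5 and conclusions in Section 6. All proofs are collected in the Appendix.

## 2 Preliminaries

### 2.1 Notation

A *signal* is a piecewise continuous, right-continuous function on $\mathbb R$ that vanishes for $t<0$. We write $\|f\|_p$ for the $\mathcal L_p$-norm, $\|f[0,t]\|_p$ for the norm over $[0,t]$, and $\operatorname{Var}f$ for the total variation. The Euclidean norm is $\|\cdot\|$, and $x_+:=\max\{x,0\}$. The Fourier transform is $\mathcal Ff(\omega):=\int f(t)e^{-\mathrm i\omega t}\,dt$.

Let $\mathcal G$ be the set of real measurable functions $g$ that vanish for $t<0$ and satisfy $|g(t)|\le Ce^{-\alpha t}$ for some $C,\alpha>0$. The Laplace transform of $g$ is $G(z)$. The radius and the length of the Nyquist curve are
$$\|G\|_\infty:=\sup_{\omega\in\mathbb R}|G(\mathrm i\omega)|,\qquad \ell(G):=\int_{\mathbb R}|G'(\mathrm i\omega)|\,d\omega .$$
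The curve begins and ends at the origin, so $\ell(G)\ge2\|G\|_\infty$. If $G$ is rational of order at most $n$, then
$$\ell(G)\le2\pi n\|G\|_\infty,\qquad \|g\|_1\le2n\|G\|_\infty. \tag{1}$$
The first inequality is Spijker's lemma [17], transferred from the circle to the imaginary axis. The second holds because $\|g\|_1$ is at most twice the sum of the Hankel singular values, each of which is at most $\|G\|_\infty$ [12], [13].

### 2.2 The Rainflow Norm

For a real function $f$ on an interval and $c>0$, the truncated variation is
$$\mathrm{TV}^c(f):=\sup_{\tau_0<\dots<\tau_N}\ \sum_{k=1}^N\big(|f(\tau_k)-f(\tau_{k-1})|-c\big)_+ .$$

**Definition 1 (Rainflow Norm).** We set
$$\|f\|_{\rm rf}:=\Big(2\int_0^\infty \mathrm{TV}^c(f)\,dc\Big)^{1/2}.$$
The same quantity for the restriction of $f$ to $(-\infty,t]$ is denoted $\|f\|_{{\rm rf},t}$.

For example, a step of height $a$ has norm $|a|$.

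**Lemma 1.** *The following hold on any interval.*

(i) *$\|\cdot\|_{\rm rf}$ is a seminorm that is lower semicontinuous under pointwise convergence. If $\varphi$ has Lipschitz constant $\kappa$, then $\|\varphi\circ f\|_{\rm rf}\le\kappa\|f\|_{\rm rf}$.*

(ii) *The squared increments of $f$ over nonoverlapping intervals sum to at most $\|f\|_{\rm rf}^2$.*

(iii) *If $\sup|f-v|\le c/2$, then $\mathrm{TV}^c(f)\le\operatorname{Var}v$.*

(iv) *If $f$ is locally absolutely continuous and $f,\dot f\in\mathcal L_2$, then $\|f\|_{\rm rf}^2\le4\|f\|_2\|\dot f\|_2$.*

By (i), the triangle inequality extends to pointwise convergent series. By (ii), every scalar signal satisfies $|f(t)|\le\|f\|_{{\rm rf},t}$.

## 3 Problem Formulation

Consider an NCS with $n_y$ scalar links,
$$y_i=\sum_{j=1}^{n_y}g_{ij}*u_j+w_i,\qquad u_j(t)=\varphi_j\big(y_j(\theta_j(t))\big)+\nu_j(t). \tag{2}$$
The kernels $g_{ij}$ describe the plant and controller, which may have delayed dynamics. The signal $w$ collects the responses to initial conditions and disturbances. The maps $\varphi_j$ model distortions such as saturation, and $\nu_j$ is noise.

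Let us now describe one link, omitting its index. Packets arrive at instants $t_1<t_2<\cdots$, and $t_0:=0$. As in [1], the packet arriving at $t_k$ carries the sample taken at
$$\vartheta_k=t_k-d(t_k)\in[0,t_k],$$
where $d$ is the delay. We call $\vartheta_k$ its *stamp*. The receiver uses a zero-order hold, so $\theta(t):=\vartheta_k$ on $[t_k,t_{k+1})$. For $t<t_1$ we put $\theta(t):=\vartheta_0<0$, which means that the hold initially contains zero. Lost packets are left out of the sequence.

**Definition 2 (Reordering Depth).** A link has depth at most $b\in\{0,1,\dots,\infty\}$ if, for each $k$, at most $b$ indices $i<k$ satisfy $\vartheta_i>\vartheta_k$. A link of depth zero is *ordered*.

**Assumption 1.** Each $g_{ij}$ belongs to $\mathcal G$. Each $\varphi_j$ has Lipschitz constant $\kappa_j$ and $\varphi_j(0)=0$. The signal $w$ is locally absolutely continuous on $[0,\infty)$ with a locally square-integrable derivative. For some $\varepsilon>0$ and $h<\infty$, each link satisfies
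$$t_{k+1}-t_k\ge\varepsilon\quad(k\ge0),\qquad t-\theta(t)\le h\quad(t\ge0).$$
The noise $\nu_j$ is zero before the first arrival on link $j$, constant between arrivals and bounded by $K_\nu$.

Under Assumption 1, which is in force throughout, (2) has a unique solution, constructed from one arrival to the next.

We call the NCS *asymptotically stable* if $y$ is bounded and tends to zero whenever $\nu\equiv0$ and $w,\dot w\in\mathcal L_2[0,\infty)$. Adapting [1], we call it *$\mathcal L_2$-stable with bias* if $\|y[0,t]\|_2$ is bounded by a constant multiple of
$$W(t):=\|w(0)\|+\|(w,\dot w)[0,t]\|_2+K_\nu(1+\varepsilon^{-1/2})\sqrt t .$$

For a single link with $\varphi(y)=\kappa y$, the *gain margin* $\mathcal M_b(G)$ is the supremum of all $\bar\kappa$ such that the NCS is asymptotically stable for every $|\kappa|<\bar\kappa$ and every link of depth at most $b$. The constants $\varepsilon$ and $h$ may depend on the link. Below this margin, all bounded delays that respect the depth are tolerated and the MATI is infinite.

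**Problem 1.** Determine how
$$\mathcal M(n,b):=\inf\big\{\mathcal M_b(G):\ g\in\mathcal G,\ G\text{ rational of order at most }n,\ \|G\|_\infty\le1\big\}$$
depends on $n$ and $b$.

**Remark 1.** For continuous transmission with a constant delay, the corresponding quantity equals one for every $n$. For packet links, the test $|\kappa|\|g\|_1<1$ and (1) give $\mathcal M(n,b)\ge1/(2n)$ for every $b$.

## 4 Methodology

We bound the rainflow gains of the links and of the linear system separately and then interconnect the two.

### 4.1 Rainflow Gains of Links and of Delayed LTI Systems

**Lemma 2.** *A link of depth at most $b<\infty$ satisfies*
$$\|y\circ\theta\|_{{\rm rf},t}\le\sqrt{2b+1}\,\|y\|_{{\rm rf},t},\qquad \|(y\circ\theta-y)[0,t]\|_2\le\sqrt h\,\|y\|_{{\rm rf},t}$$
*for every scalar signal $y$ and every $t\ge0$.*

The next inequality is the main technical result.

**Theorem 1.** *There is an absolute constant $C_0\ge1$ such that, for every $g\in\mathcal G$ with $\ell(G)<\infty$, every scalar signal $u$ and every $t\ge0$,*
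$$\|g*u\|_{{\rm rf},t}\le C_0\sqrt{\|G\|_\infty\,\ell(G)}\;\|u\|_{{\rm rf},t}. \tag{3}$$

**Remark 2.** The square root has the following origin. A system with $\|G\|_\infty=1$ and Nyquist length $\ell$ may split one swing into about $\ell$ swings of the same size. It may also merge about $\ell$ swings into one that is $\ell$ times larger. Either operation multiplies the sum of the squared swings by about $\ell$. The proof shows that the two effects cannot compound within one pass through the system.

### 4.2 Obtaining Gain Margins via the Small-Gain Theorem

**Theorem 2.** *Suppose that link $j$ has depth at most $b_j<\infty$, that all $\ell(G_{ij})$ are finite, and that the matrix with entries*
$$M_{ij}:=C_0\,\kappa_j\sqrt{(2b_j+1)\,\|G_{ij}\|_\infty\,\ell(G_{ij})}$$
*has spectral radius less than one. Then there is a constant $K$, depending only on the $G_{ij}$, $\kappa_j$ and $b_j$, such that*
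$$\|y(t)\|\le K\,W(t),\qquad \|y[0,t]\|_2\le K(1+\sqrt h)\,W(t) \tag{4}$$
*for all $t\ge0$. The NCS (2) is $\mathcal L_2$-stable with bias and asymptotically stable for every $\varepsilon>0$ and $h<\infty$.*

**Remark 3 (Protocols and dead times).** The estimates hold along every realized sequence of arrivals. Hence they cover dropouts and state-dependent protocols such as Try-Once-Discard. The first estimate in (4) remains valid if a protocol starves a link, since its proof does not use $h$. Moreover, the rainflow norm is invariant under shifts, so a factor $e^{-dz}$ may be removed from $G_{ij}$ before its length is measured.

**Corollary 1.** *Consider a single link with $\gamma:=C_0\kappa_1\sqrt{\|G\|_\infty\ell(G)}<1$. The NCS is $\mathcal L_2$-stable with bias and asymptotically stable in each of the following cases:*

(a) *the delay is differentiable and $\dot d\le1$;*

(b) *the receiver discards overtaken packets;*

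(c) *the delays lie in an interval of length $\Delta$, and $\varepsilon>2\Delta\gamma^2/(1-\gamma^2)$.*

Notice that (c) bounds the transmission intervals from below. To show that Theorem 2 is sharp in the worst case, we use the systems
$$G_m(z):=\sum_{k=1}^{2m}(-1)^k\frac{10^kz}{(1+10^kz)^2},\qquad m\ge1. \tag{5}$$

**Proposition 1.** *The system $G_m$ has order $4m$ and $\|G_m\|_\infty\le5/4$. Let $B\in\{1,\dots,m\}$ and $\kappa\ge17/\sqrt{mB}$. There are a link of depth at most $B-1$ and a compactly supported $w$, both satisfying Assumption 1, for which the noise-free loop with $G=G_m$ and $\varphi(y)=\kappa y$ has an unbounded output.*

We can now answer Problem 1.

**Theorem 3.** *For all $n\ge1$ and $b\in\{0,1,\dots,\infty\}$,*
$$\frac{1}{4C_0\sqrt{n\min\{b+1,n\}}}\ \le\ \mathcal M(n,b)\ \le\ \frac{150}{\sqrt{n\min\{b+1,n\}}}.$$

**Remark 4.** We have not evaluated $C_0$, so Theorem 2 is not yet a numerical design rule. Also, sharpness refers to the worst case over plants. For a particular plant, such as one with $g\ge0$, the test based on $\|g\|_1$ can be the better one.

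## 5 Examples

### 5.1 Ordered Packets

Consider (5). By (1), $\|G_m\|_\infty\ell(G_m)\le12.5\pi m<49m$. Theorem 2 and Proposition 1 give
$$\frac1{7C_0\sqrt m}\le\mathcal M_0(G_m)\le\frac{17}{\sqrt m},\qquad \mathcal M_\infty(G_m)\le\frac{17}m. \tag{6}$$
Thus loops with only real poles and an arbitrarily small $\mathcal H_\infty$-norm can be destabilized by an ordered link. On the other hand, every delay-independent test that remains valid under unrestricted reordering is conservative for ordered links by a factor of at least $\sqrt m/(119C_0)$ on this family.

### 5.2 Reordered Packets

Take $\kappa=17/m$ with $m>(119C_0)^2$. By (6), the loop is asymptotically stable over every ordered link. Proposition 1 with $B=m$ provides a destabilizing link, whose data have age at most some $h$.

Insert into this link additional packets that repeat the current stamp. The solution is unchanged, the delays remain in $[0,h]$, and the transmission intervals become as short as desired. Hence no positive MATI is valid for all delays in $[0,h]$. Yet every link with delays in $[0,h]$ and transmission intervals of length at least $h$ is ordered. For this loop, slow transmission guarantees stability and fast transmission does not.

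## 6 Conclusion

We have quantified the effect of packet order on stable linear single-link loops with arbitrarily large bounded delays and transmission intervals. For systems of order $n$ and unit $\mathcal H_\infty$-norm, the worst-case gain margin is of order $1/\sqrt n$ under ordered delivery. It decreases as $1/\sqrt{b+1}$ with the reordering depth $b$ and levels off at order $1/n$ once $b$ is comparable to $n$.

Natural next steps are to find the best constant in (3), to bound rainflow gains of nonlinear dynamics, and to replace the holds with the model-based estimators of [1].

## Appendix

### A.1 Proof of Lemma 1

For $0<\lambda<1$, the definition gives
$$\mathrm{TV}^c(f_1+f_2)\le\mathrm{TV}^{\lambda c}(f_1)+\mathrm{TV}^{(1-\lambda)c}(f_2).$$
Integration yields $\|f_1+f_2\|_{\rm rf}^2\le\|f_1\|_{\rm rf}^2/\lambda+\|f_2\|_{\rm rf}^2/(1-\lambda)$. Minimizing over $\lambda$ proves the triangle inequality. Homogeneity follows by rescaling $c$. Since $\mathrm{TV}^c$ is a supremum of functionals that are continuous under pointwise convergence, Fatou's lemma gives lower semicontinuity. The increments of $\varphi\circ f$ are dominated by those of $\kappa f$. This proves (i).

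Part (ii) follows from $2\int_0^\infty(|x|-c)_+\,dc=x^2$. In (iii), each increment of $f$ exceeds the corresponding increment of $v$ by at most $c$ in modulus.

For (iv), apply (iii) with $v=\operatorname{sgn}(f)(|f|-c/2)_+$. This gives $\mathrm{TV}^c(f)\le\int_{\{|f|>c/2\}}|\dot f|$, and hence $\|f\|_{\rm rf}^2\le4\int|f\dot f|$. The Cauchy–Schwarz inequality completes the proof. ∎

### A.2 Proof of Lemma 2

Take $\tau_0<\dots<\tau_N\le t$ and consider the open intervals between $\theta(\tau_{k-1})$ and $\theta(\tau_k)$. Fix a number $x$ that is not a stamp. The sequence $\theta(\tau_k)$ crosses $x$ downwards at most $b$ times. Indeed, the packet that ends the last such crossing has been overtaken by every packet that starts one. Upward and downward crossings alternate, so at most $2b+1$ of the intervals contain $x$.

By assigning the intervals greedily in the order of their left endpoints, we split them into $2b+1$ families of disjoint intervals. Each family contributes at most $\mathrm{TV}^c(y)$. Therefore $\mathrm{TV}^c(y\circ\theta)\le(2b+1)\mathrm{TV}^c(y)$ on $(-\infty,t]$, which proves the first inequality.

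For fixed $\tau\in[0,h)$, the intervals $[\theta(\tau+kh),\tau+kh]$ with $k\ge0$ and $\tau+kh\le t$ do not overlap. Apply Lemma 1(ii) and integrate over $\tau$ to obtain the second inequality. ∎

### A.3 Proof of Theorem 1

We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$. The letters $T,L,\Omega$ range over the integer powers of two.

The following two lemmas are versions of standard arguments. The first comes from real interpolation, and the second is the stopping-time decomposition used for functions of bounded $p$-variation (see [18]). The separation into isolated and crowded terms below is in the spirit of the Calderón–Zygmund decomposition. The square root of a number of frequencies also appears, for different norms, in [19].

**Lemma 3.** *If $f=\sum_jf_j$ is a finite sum over $j\in\mathbb Z$ with $\sup|f_j|\le A2^j$ and $\operatorname{Var}f_j\le B2^jN_j$, then $\|f\|_{\rm rf}^2\le8AB\sum_j4^jN_j$.*

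*Proof.* The terms with $4A2^j\le c$ sum to at most $c/2$ in modulus. By Lemma 1(iii), $\mathrm{TV}^c(f)\le\sum_{j:\,c<4A2^j}B2^jN_j$. Integrate over $c$. ∎

**Lemma 4.** *Every compactly supported piecewise constant signal is a finite sum $u=\sum_ju_j$ with $u_j=\sum_{I\in\mathcal I_j}c_I1_I$, where $\mathcal I_j$ consists of $N_j$ disjoint bounded half-open intervals, $|c_I|\le3\cdot2^j$, and*
$$E^2:=\sum_j4^jN_j\le5\|u\|_{\rm rf}^2 .$$

*Proof.* Let $u$ vanish from $t^*$ on. Let $u^{(j)}$ start at zero, be reset to $u(t)$ at each $t<t^*$ with $|u(t)-u^{(j)}(t^-)|\ge2^j$, stay constant between resets, and vanish from $t^*$ on. Then $|u-u^{(j)}|<2^j$.

If there are $n_j$ resets, then $\mathrm{TV}^c(u)\ge n_j(2^j-c)$. Integrating over $2^{j-1}<c<2^j$ and summing gives $\sum_j4^jn_j\le4\|u\|_{\rm rf}^2$. We have $u^{(j)}=0$ for large $j$ and $u^{(j)}=u$ for sufficiently negative $j$. Take $u_j:=u^{(j)}-u^{(j+1)}$, for which $N_j\le n_j+n_{j+1}$. ∎

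*Proof of Theorem 1.* Normalize $\|G\|_\infty=1$ and write $\ell:=\ell(G)\ge2$. It suffices to prove
$$\|g*u\|_{\rm rf}\lesssim\sqrt\ell\,E \tag{7}$$
for $u$ as in Lemma 4. Indeed, cutting a piecewise constant signal off at time $t$ does not change the output up to $t$, and the resulting signal has norm at most $2\|u\|_{{\rm rf},t}$. For a general signal, the approximations $u(\delta\lfloor\cdot/\delta\rfloor)$ have no larger norm. Their outputs converge pointwise as $\delta\to0$, so Lemma 1(i) applies.

**Step 1: Decomposition of the step response.** Fix a smooth even function $\chi$ that equals one on $[-1,1]$, vanishes outside $(-2,2)$ and is nonincreasing on $[0,\infty)$. Put
$$\chi_T(t):=\chi(t/T),\qquad \psi_T:=(\chi_T-\chi_{T/2})1_{(0,\infty)}.$$
The nonnegative functions $\psi_T$ are supported in $[T/2,2T]$. On $(0,\infty)$ they sum to one, and $\sum_{T\le L}\psi_T=\chi_L$. Define
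$$s(t):=\int_{-\infty}^tg,\quad R(\omega):=\operatorname{Re}G(\mathrm i\omega),\quad\sigma_T:=R(1/T),\quad s_0:=\sum_T\sigma_T\psi_T,\quad q:=s-s_0 .$$
On $[T,2T]$, the function $s_0$ passes monotonically from $\sigma_T$ to $\sigma_{2T}$. With $\delta_T:=\sigma_{2T}-\sigma_T$ we have
$$|\sigma_T|\le1,\qquad\operatorname{Var}s_0=\sum_T|\delta_T|\le\ell. \tag{8}$$
Since $\sigma_T\to0$ as $T\to0$, both $s_0$ and $q$ are absolutely continuous with integrable derivatives. Since $R$ is smooth and even, $q(t)=O(t^{-2})$ as $t\to\infty$. Thus $q$ is integrable.

Let $a_T$ be the supremum of $|q|$ on $[T/2,2T]$, and let $v_T$ be $a_T$ plus the variation of $q$ on that interval. We claim that
$$\sum_Ta_T^p\lesssim\ell\quad(p=1,2,4),\qquad\sum_Tv_T^2\lesssim\ell. \tag{9}$$

For $t>0$, causality gives $s(t)=\int_{-t}^tg$. By Plancherel's theorem,
$$s(t)-R(1/t)=\frac2\pi\sum_{k\in\mathbb Z}D_k(t),\qquad D_k(t):=\int_{2^k}^{2^{k+1}}\big[R(x/t)-R(1/t)\big]\frac{\sin x}x\,dx .$$
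Let $\Lambda_k(T)$ be the variation of $R$ on $[\min\{1,2^k\}/(2T),\,4\max\{1,2^k\}/T]$. Then $\sum_T\Lambda_k(T)\le(|k|+3)\ell$. For $t\in[T/2,2T]$,
$$|D_k(t)|\lesssim\min\{1,\,2^{-|k|}\Lambda_k(T)\}.$$
The first bound uses $|R|\le1$. The second uses the length of the integration interval when $k<0$, and one integration by parts when $k\ge0$.

Furthermore, $s_0(t)$ is a convex combination of $\sigma_{T/2},\sigma_T,\sigma_{2T}$, so $|s_0(t)-R(1/t)|\le\min\{2,\Lambda_0(T)\}$. Since $\min\{1,x\}^p\le x$, Minkowski's inequality gives
$$\Big(\sum_Ta_T^p\Big)^{1/p}\lesssim\sum_k\big(2^{-|k|}(|k|+3)\ell\big)^{1/p}\lesssim\ell^{1/p}.$$

Next, Plancherel's theorem gives $\int_0^\infty tg(t)^2dt\le\frac1{2\pi}\int|G'(\mathrm i\omega)||G(\mathrm i\omega)|\,d\omega\le\ell$. By the Cauchy–Schwarz inequality, the squared variations of $s$ on the intervals $[T/2,2T]$ have sum $\lesssim\ell$. The same holds for $s_0$ by (8). This proves (9).

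**Step 2: The remainder in the frequency domain.** Put
$$Q:=\mathcal F\dot q,\qquad O_\Omega:=\{\omega:\Omega\le|\omega|<2\Omega\},\qquad\beta_\Omega:=\sup_{O_\Omega}|Q|.$$
We claim that
$$\sup|Q|\lesssim1,\qquad\int|Q'|\lesssim\ell,\qquad\sum_\Omega\beta_\Omega^2\lesssim\ell. \tag{10}$$
Let $\Phi$ be the Fourier transform of the smooth probability density $-\dot\chi1_{(0,\infty)}$. Then $\mathcal F\dot s_0(\omega)=\sum_T\delta_T\Phi(T\omega)$, so (8) gives the second claim. Since $R(\Omega)=\sum_{T<1/\Omega}\delta_T$, we also have
$$|\mathcal F\dot s_0(\omega)-R(\Omega)|\lesssim\sum_T|\delta_T|\min\{T\Omega,(T\Omega)^{-1}\},\qquad\omega\in O_\Omega .$$
The right-hand side is $\lesssim1$, which gives the first claim. Its sum over $\Omega$ is $\lesssim\ell$. The oscillations of $R$ on the sets $O_\Omega$ also sum to at most $\ell$.

For the imaginary part we use Bode's relation [20], which is the Kramers–Kronig formula integrated by parts:
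$$\operatorname{Im}G(\mathrm i\omega)=\frac1\pi\int_0^\infty R'(\eta)\ln\Big|\frac{\eta+\omega}{\eta-\omega}\Big|\,d\eta,\qquad\omega>0 .$$
The logarithm has integral $\pi^2/2$ with respect to $d\omega/\omega$. Hence $\int_0^\infty|\operatorname{Im}G(\mathrm i\omega)|\,d\omega/\omega\lesssim\ell$. The supremum on an octave is at most the mean plus the variation there, so $\sum_\Omega\sup_{O_\Omega}|\operatorname{Im}G(\mathrm i\omega)|\lesssim\ell$.

Altogether $\sum_\Omega\beta_\Omega\lesssim\ell$. Together with $\beta_\Omega\lesssim1$, this proves (10).

**Step 3: Classification of the terms of the output.** For $I\in\mathcal I_j$, choose $L_I$ with $L_I\le|I|<2L_I$. The interval $I$ gives two *edges* $e$ of *layer* $j$. Their locations $t_e$ are its endpoints, their coefficients $c_e$ are $c_I$ on the left and $-c_I$ on the right, and $L_e:=L_I$. Then
$$(g*u)(t)=\sum_ec_e\,s(t-t_e)=\sum_{e,T}c_e\,(\sigma_T\psi_T+q\psi_T)(t-t_e). \tag{11}$$
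For each $t$, only finitely many terms are nonzero. Call a pair $(e,T)$

- *far* if $T>L_e$;
- *crowded* if $T\le L_e$ and $[t_e+T/4,\,t_e+2T]$ contains an edge of the same layer;
- *isolated* otherwise.

Let $N_{j,T}$ be the number of crowded pairs of layer $j$ and scale $T$. We need three facts about each layer.

(F1) An interval of length $2T$ contains $\lesssim1$ edges with $L_e\ge T$.

(F2) For each $t$, there are $\lesssim1$ isolated pairs with $\psi_T(t-t_e)\ne0$.

(F3) $\sum_TN_{j,T}\lesssim N_j$.

Fact (F1) holds because the intervals of a layer are disjoint.

For (F2), suppose that two isolated pairs $(e,T)$ and $(e',T')$ are active at $t$ and $T'\le T/8$. Then $t_{e'}\in[t-T/4,t]\subset[t_e+T/4,t_e+2T]$, a contradiction. So at most three scales occur, and (F1) applies to each.

For (F3), let $Z$ be the set of edge locations of the layer. Let $\rho(T)$ be the measure of $Z+[0,T)$ divided by $T$, so that $0\le\rho(T)\le2N_j$. By inclusion–exclusion, the set
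$$\big(Z+[0,2T)\big)\cap\big(Z+[2T,4T)\big)$$
has measure $4T(\rho(2T)-\rho(4T))$. It contains $[t_e+2T,\,t_e+2T+T/4)$ for every crowded pair $(e,T)$. These intervals have bounded overlap by (F1). Hence $N_{j,T}\lesssim\rho(2T)-\rho(4T)$, and the sum over $T$ telescopes.

**Step 4: The terms $\sigma_T\psi_T$.** In layer $j$, these terms of (11) sum to $f_j:=\dot s_0*u_j$. By (8),
$$\sup|f_j|\lesssim\ell2^j,\qquad\operatorname{Var}f_j\lesssim\ell2^jN_j .$$
Write $f_j=f_j^{(1)}+f_j^{(2)}$, where $f_j^{(1)}$ collects the isolated pairs. By (F2), $\sup|f_j^{(1)}|\lesssim2^j$.

Each crowded pair contributes a variation $\lesssim2^j$. At a far scale $T$, the two edges of $I$ together contribute a variation of at most $|c_I||I|\|\ddot\psi_T\|_1\lesssim2^j|I|/T$. The sum of this over $T>L_I$ is $\lesssim2^j$. With (F3), we obtain $\operatorname{Var}f_j^{(2)}\lesssim2^jN_j$.

By subtraction, $\operatorname{Var}f_j^{(1)}\lesssim\ell2^jN_j$ and $\sup|f_j^{(2)}|\lesssim\ell2^j$. Each of the two parts thus carries the factor $\ell$ in only one of its two bounds. Lemma 3, applied to each part, gives $\|\sum_jf_j\|_{\rm rf}\lesssim\sqrt\ell\,E$.

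**Step 5: The isolated and crowded terms $q\psi_T$.** Note that $\sup|q\psi_T|\le a_T$ and $\operatorname{Var}(q\psi_T)\lesssim v_T$. For $k\in\mathbb Z$, let $\mathcal S_k:=\{T:2^{k-1}<a_T\le2^k\}$. By (9) and the Cauchy–Schwarz inequality,
$$\#\mathcal S_k\lesssim\ell\min\{2^{-k},2^{-4k}\},\qquad\sum_{T\in\mathcal S_k}v_T\lesssim\ell\min\{2^{-k/2},2^{-2k}\}.$$
The isolated terms of layer $j$ with $T\in\mathcal S_k$ have a sum of modulus $\lesssim2^{j+k}$, by (F2). The variation of this sum is $\lesssim2^jN_j\sum_{T\in\mathcal S_k}v_T$. By Lemma 3, their sum over all layers has norm
$$\lesssim\sqrt\ell\,E\min\{2^{k/4},2^{-k/2}\}.$$
Summing over $k$ gives $\lesssim\sqrt\ell\,E$.

For fixed $T$, the crowded terms of layer $j$ have a sum of modulus $\lesssim2^jv_T$, by (F1), and of variation $\lesssim2^jv_TN_{j,T}$. By Lemma 3, (9) and (F3), the sum of all crowded terms has norm
$$\lesssim\sum_Tv_T\Big(\sum_j4^jN_{j,T}\Big)^{1/2}\le\Big(\sum_Tv_T^2\Big)^{1/2}\Big(\sum_{j,T}4^jN_{j,T}\Big)^{1/2}\lesssim\sqrt\ell\,E .$$

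**Step 6: The far terms $q\psi_T$.** Their sum $f^{\rm far}$ is continuous and integrable. Its Fourier transform is the finite sum $\sum_LF_L\,\mathcal FU_L$, where
$$F_L(\omega):=\mathrm i\omega\,\mathcal F[q(1-\chi_L)](\omega),\qquad U_L:=\sum_j\ \sum_{I\in\mathcal I_j:\,L_I=L}c_I1_I .$$
Put $E_L^2:=\sum_j4^j\,\#\{I\in\mathcal I_j:L_I=L\}$, so that $\sum_LE_L^2=E^2$. Also put
$$S_L(\omega):=\mathrm i\omega\,\mathcal FU_L(\omega)=\sum_{e:\,L_e=L}c_e\exp(-\mathrm i\omega t_e).$$
For every interval $H$ of length $1/L$,
$$\|U_L\|_2^2\lesssim LE_L^2,\qquad\int_H|S_L|^2\lesssim E_L^2/L. \tag{12}$$
To see this, observe that $(\sum_j2^jx_j)^2\lesssim\sum_j4^jx_j$ for finitely many integers $0\le x_j\lesssim1$, as follows by considering the largest $j$ with $x_j\ne0$. Integration over time gives the first bound.

The second bound is a large-sieve estimate, proved as in [21]. Let $\omega_0$ be the midpoint of $H$. By the same observation and (F1), the function
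$$\sum_{e:\,L_e=L}c_e\exp(-\mathrm i\omega_0t_e)\,1_{[t_e,t_e+L)}$$
has squared $\mathcal L_2$-norm $\lesssim LE_L^2$. For $|\xi|\le1/(2L)$, its Fourier transform has modulus at least $\frac L2|S_L(\omega_0+\xi)|$. Plancherel's theorem gives (12).

Now define
$$J(\Omega,L):=\Big(\Omega\int_{O_\Omega}|F_L\,\mathcal FU_L|^2\Big)^{1/2}.$$
The real function with Fourier transform $1_{O_\Omega}F_L\mathcal FU_L$ has rainflow norm $\lesssim J(\Omega,L)$ by Lemma 1(iv). The $\mathcal L_1$-norm of this transform is also $\lesssim J(\Omega,L)$. It therefore suffices to prove
$$\sum_{\Omega,L}J(\Omega,L)\lesssim\sqrt\ell\,E, \tag{13}$$
since these functions then sum pointwise to $f^{\rm far}$ by Fourier inversion.

*Case $\Omega L\le1$.* Put $\alpha_L:=\sum_{T\le L}(T/L)a_T$, so that $\|q\chi_L\|_1\le2L\alpha_L$. On $O_\Omega$ we have $|F_L|\le\beta_\Omega+2\Omega\|q\chi_L\|_1\lesssim\beta_\Omega+\alpha_L$. By (12),
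$$J(\Omega,L)\lesssim(\Omega L)^{1/2}(\beta_\Omega+\alpha_L)E_L. \tag{14}$$

*Case $\Omega L>1$.* Let $K_L:=\mathcal F\chi_L/(2\pi)$. Then $\int K_L=1$ and $|K_L(\xi)|\lesssim L(1+L|\xi|)^{-3}$. The product rule gives
$$F_L(\omega)=\int\big[Q(\omega)-Q(\omega-\xi)\big]K_L(\xi)\,d\xi-\mathcal F[q\dot\chi_L](\omega).$$
Let $\omega\in O_\Omega$. Since $\operatorname{Var}(q\dot\chi_L)\lesssim v_L/L$, the last term has modulus $\lesssim v_L/(\Omega L)$.

For $|\xi|>\Omega/2$, we have $|K_L(\xi)|\lesssim L^{-1}(\Omega+|\omega-\xi|)^{-2}$. This part of the integral therefore has modulus $\lesssim\beta^*_\Omega/(\Omega L)$, where
$$\beta_\Omega^*:=\sum_{\Omega'}\beta_{\Omega'}\min\{\Omega'/\Omega,\ \Omega/\Omega'\}.$$
Let $V(\omega)$ be the part with $|\xi|\le\Omega/2$. By (10), $|V|\lesssim1$. Writing the difference as an integral of $Q'$ gives also
$$|V(\omega)|\lesssim\int_{\Omega/2\le|\eta|\le3\Omega}\frac{|Q'(\eta)|}{(1+L|\omega-\eta|)^2}\,d\eta .$$
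Partition $O_\Omega$ into $2\Omega L$ intervals $H$ of length $1/L$. The two bounds on $V$ imply
$$\sum_H\sup_H|V|^2\lesssim\sum_H\sup_H|V|\lesssim\lambda_\Omega:=\int_{\Omega/2\le|\eta|\le3\Omega}|Q'(\eta)|\,d\eta .$$
Consequently, $\sum_H\sup_H|F_L|^2\lesssim v_L^2+(\beta_\Omega^*)^2+\lambda_\Omega$. Using $|\mathcal FU_L|\le|S_L|/\Omega$ on $O_\Omega$ and (12), we obtain
$$J(\Omega,L)\lesssim(\Omega L)^{-1/2}\big(v_L+\beta_\Omega^*+\lambda_\Omega^{1/2}\big)E_L. \tag{15}$$

By (9), (10) and Young's inequality for sequences, each of $\alpha,v,\beta,\beta^*,\lambda^{1/2}$ has sum of squares $\lesssim\ell$. The factors in front of (14) and (15) decay geometrically in $|\log_2(\Omega L)|$. Young's and the Cauchy–Schwarz inequalities now give (13).

Steps 4–6 account for all terms of (11), which proves (7). ∎

### A.4 Proof of Theorem 2

Fix $t$ and put $Y_i:=\|y_i\|_{{\rm rf},t}$. These numbers are finite because $y$ has locally bounded variation. Put $\gamma_{ij}:=C_0\sqrt{\|G_{ij}\|_\infty\ell(G_{ij})}$ and note that $\gamma_{ij}\ge\|G_{ij}\|_\infty$.

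Up to time $t$, the noise $\nu_j$ has at most $t/\varepsilon$ jumps. Thus $\mathrm{TV}^c(\nu_j)\le(t/\varepsilon)(2K_\nu-c)_+$ and $\|\nu_j\|_{{\rm rf},t}\le2K_\nu\sqrt{t/\varepsilon}$. Separating the jump at zero and using Lemma 1(iv), we get
$$\|w_i\|_{{\rm rf},t}\le|w_i(0)|+\|w_i[0,t]\|_2+\|\dot w_i[0,t]\|_2 .$$
Theorem 1 and Lemmas 1(i) and 2 give
$$Y_i\le\sum_jM_{ij}Y_j+\sum_j\gamma_{ij}\|\nu_j\|_{{\rm rf},t}+\|w_i\|_{{\rm rf},t}.$$
The matrix $(I-M)^{-1}=\sum_{k\ge0}M^k$ is nonnegative. Hence each $Y_i$ is at most a constant times $W(t)$. Since $|y_i(t)|\le Y_i$, the first estimate in (4) follows.

Next, put $Z_i:=\|y_i[0,t]\|_2$. By Lemma 2, $\|(y_j\circ\theta_j)[0,t]\|_2\le Z_j+\sqrt h\,Y_j$. Therefore
$$Z_i\le\sum_jM_{ij}(Z_j+\sqrt h\,Y_j)+\sum_j\gamma_{ij}K_\nu\sqrt t+\|w_i[0,t]\|_2 .$$
Applying $(I-M)^{-1}$ again gives the second estimate.

Finally, let $\nu\equiv0$, so that we may take $K_\nu=0$, and let $w,\dot w\in\mathcal L_2[0,\infty)$. Then $W$ is bounded. By Lemma 1(ii), $y$ is bounded and has a limit at infinity. The limit is zero because $y\in\mathcal L_2$. ∎

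### A.5 Proof of Corollary 1

In case (a), the function $t-d(t)$ is nondecreasing, so the link is ordered. In case (b), the accepted packets form an ordered link with the same $\varepsilon$ and $h$.

In case (c), if $i<k$ and $\vartheta_i>\vartheta_k$, then
$$(k-i)\varepsilon\le t_k-t_i<d(t_k)-d(t_i)\le\Delta .$$
The depth is thus at most $b:=\lfloor\Delta/\varepsilon\rfloor$, and $\gamma^2(2b+1)<1$. Theorem 2 applies in all three cases. ∎

### A.6 Proof of Proposition 1

**The plant.** The function $G_m$ has $2m$ distinct double poles, and $G_m(0)=\int g=0$. With $x_k=10^k|\omega|$,
$$|G_m(\mathrm i\omega)|\le\sum_k\frac{x_k}{1+x_k^2}\le\frac12+2\sum_{i\ge0}10^{-i-1/2}<\frac54 .$$
The step response is $s(t)=\sum_{k=1}^{2m}(-1)^k10^{-k}t\exp(-10^{-k}t)$. For $1\le k\le2m$,
$$(-1)^ks(10^k)\ge e^{-1}-\sum_{i\ge1}10^{-i}-\sum_{i\ge1}10^ie^{-10^i}>\frac14. \tag{16}$$

**Records.** An *$(N,A)$-record* is a sequence $\tau_0<\dots<\tau_{2N}$ with $y(\tau_i)=A>0$ for even $i$ and $y(\tau_i)=2A$ for odd $i$. By continuity, such a record exists whenever $y$ passes $N$ times from a value at most $A$ to a value at least $2A$ and back.

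Given a past record, the link can deliver the stamp $\tau_0$, then the pair $(\tau_1,\tau_2)$ repeated $B$ times, then $(\tau_3,\tau_4)$ repeated $B$ times, and so on. It may stop after any pair. No packet is overtaken by more than $B-1$ others. By choosing the arrival instants, we obtain an input with base level $\kappa A$ and up to $BN$ separated rectangular pulses of additional height $\kappa A$, in any desired positions.

**Rounds.** Let $w$ be the triangular pulse of height two on $[0,2]$, and let the first packet arrive at time two. The initial round $[0,2]$ then contains a $(1,1)$-record. Each later round uses a record from the preceding round, so there is no overtaking between rounds. We maintain by induction that
$$1\le N\le m^3\quad\text{and}\quad NA^2\text{ increases from round to round}. \tag{17}$$
Put $D:=10^{2m}$ and choose $D^*\ge1$ with $2m^{3/2}\int_{D^*}^\infty|g|\le1/12$. A round starts with the delivery of $\tau_0$ and a pause of length $D^*$ at the base level. It continues with copies of a pulse pattern of duration $D$, each followed by such a pause.

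By (17), all earlier amplitudes are at most $m^{3/2}A$. Hence $|u-\kappa A|\le2\kappa m^{3/2}A$ up to the end of the round. Since $\int g=0$, we have $y=g*(u-\kappa A)$ for $t\ge2$. The choice of $D^*$ has two consequences. At the end of every pause, $|y|\le\kappa A/12$. During every copy, $y$ differs by at most $\kappa A/12$ from the response to that copy alone.

*Splitting round, used if $N<m$.* Play $BN$ copies of the pattern $1_{[0,D)}$. Its response on $[0,D]$ is $s$. By (16), at time $10^k$ within each copy, $y$ is negative for odd $k$ and at least $\kappa A/6$ for even $k$. The round thus contains a record with
$$N'=mBN,\qquad A'=\kappa A/12 .$$

*Merging round, used if $N\ge m$.* Play $\lfloor BN/m\rfloor$ copies of the pattern
$$\sum_{k=1}^m1_{[D-10^{2k},\,D-10^{2k-1})},$$
which consists of $m$ pulses. By (16), its response at time $D$ is $\sum_k[s(10^{2k})-s(10^{2k-1})]\ge m/2$. Each copy therefore produces a peak of at least $\kappa A(m/2-1/12)\ge m\kappa A/6$. The round contains a record with
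$$N'=\lfloor BN/m\rfloor\ge\frac{BN}{2m},\qquad A'=m\kappa A/12 .$$

**Growth.** Since $B\le m$, both rounds preserve $1\le N\le m^3$. In both,
$$N'A'^2\ge\frac{mB\kappa^2}{288}\,NA^2\ge\frac{289}{288}\,NA^2 .$$
This proves (17) and shows that $A\to\infty$.

The durations of the rounds are bounded. Every held sample stems from the preceding round, so its age is bounded. Consecutive arrivals are at least one time unit apart. Hence Assumption 1 holds. ∎

### A.7 Proof of Theorem 3

Let $G$ have order at most $n$ and $\|G\|_\infty\le1$. For finite $b$, Theorem 2 and (1) give
$$\mathcal M_b(G)\ge\frac1{C_0\sqrt{2\pi n(2b+1)}}\ge\frac1{4C_0\sqrt{n(b+1)}} .$$
For arbitrary $b$, suppose that $\lambda:=|\kappa|\|g\|_1<1$, $\nu\equiv0$ and $w,\dot w\in\mathcal L_2[0,\infty)$. Then $w$ is bounded and tends to zero. From (2), $\sup|y|\le\sup|w|/(1-\lambda)$. Since $\theta(t)\to\infty$, we also have $\limsup|y|\le\lambda\limsup|y|$, so $y\to0$. By (1), $\mathcal M_b(G)\ge1/(2n)$. These two bounds prove the lower estimate.

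For $n\ge4$, take $m=\lfloor n/4\rfloor\ge n/7$ and $B=\min\{b+1,m\}\ge\min\{b+1,n\}/7$. Proposition 1 gives
$$\mathcal M(n,b)\le\mathcal M_b\big(\tfrac45G_m\big)\le\frac{85}{4\sqrt{mB}}\le\frac{150}{\sqrt{n\min\{b+1,n\}}}.$$

For $n\le3$, take $G(z)=1/(1+z)$, the ordered link $\vartheta_k=t_k=k$, and $w(t)=e^{-t}$. Then $y(k+1)=(e^{-1}+\kappa(1-e^{-1}))\,y(k)$ for $k\ge1$, which diverges for $\kappa>1$. Hence $\mathcal M(n,b)\le1$, and the upper estimate holds in this case too. ∎
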